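# An Explicit Iteration for Hammerstein Equations That Are Monotone Only up to an Unknown Coercive Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space and let $F,K:H\to H$ be hemicontinuous maps for which $u+KFu=0$ is solvable. Chidume and Djitte approximated a solution when $F$ and $K$ are bounded and monotone. We drop boundedness and replace monotonicity by a quadratic separation condition with a coercivity requirement. The condition holds, for example, if $M^*F$ and $MK$ are monotone for some coercive linear operator $M$, not necessarily self-adjoint. We construct an explicit iteration with memory whose weighted means converge strongly to a solution from every starting point. The iteration does not use the separating operators. One scalar parameter must be at least a certain threshold, which is zero in the example just given. For Lipschitz maps and a multiplier of angle $\varphi\in(0,\pi/2)$, the optimal decay exponent of the residual, among linear-span methods for the coupled operator, is $1-2\varphi/\pi$.

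## 1. Introduction

Let $H$ be a real Hilbert space. A map $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *bounded* if it maps bounded sets to bounded sets, and *hemicontinuous* if it is weakly continuous on every line. A bounded linear operator $M$ is *coercive* if $\langle Mx,x\rangle\ge\delta\|x\|^2$ for some $\delta>0$ and all $x$.

An integral equation $u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0$ of Hammerstein type has the abstract form
$$u+KFu=0. \tag{1.1}$$
Brézis and Browder [1] proved convergence of Galerkin approximations to (1.1) under an angle-boundedness assumption. Chidume and Zegeye [2] worked in $E=H\times H$ with the coupled operator
$$T(u,v)=(Fu-v,\;Kv+u), \tag{1.2}$$
whose zeros are the pairs $(u,Fu)$ with $u$ a solution of (1.1). For bounded monotone $F$ and $K$ satisfying the range condition, and sufficiently small steps, Chidume and Djitte [3] proved strong convergence of
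$$w_{n+1}=w_n-\lambda_nTw_n-\lambda_n\theta_n(w_n-w_1),\qquad w_n=(u_n,v_n). \tag{1.3}$$
This is Bruck's regularized iteration [4] applied to $T$. The monotone theory also contains globally convergent schemes [5], Banach space versions [6], and nearly optimal residual bounds for Lipschitz maps [7].

Monotonicity, however, is not a property of the equation. Replacing $F$ by $PF$ and $K$ by $KP^{-1}$, with $P$ an invertible linear operator, preserves (1.1) and usually destroys monotonicity. Feedback theory deals with this through multipliers and, more generally, quadratic forms that separate the two graphs [8, 9]. When the form is known, it can be built into an algorithm. In this spirit, the splitting methods in [10] use the moduli of semimonotonicity, and those in [11] use an auxiliary map with which the operators form monotone pairs.

Our aim is to solve (1.1) when a separating form exists but is unknown. The main change to (1.3) is that a correction made $j$ steps earlier is retained with weight $1/j$ instead of weight $1$. Theorem 3.1 shows that the weighted means of the resulting iterates converge strongly for every solvable hemicontinuous pair that is separated in the sense of Definition 2.3, provided one scalar parameter is large enough. Iteration (1.3) can diverge on this class (Proposition 3.4). We know of no earlier strong convergence theorem in Hilbert space for nonlinear maps with an unknown, non-self-adjoint multiplier.

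Several ingredients are borrowed. Regularization and weighted means for monotone operators go back to Bruck [4, 12], and step control for global convergence to Nevanlinna [5]. The fractional weights below are those of discretized fractional calculus [13]. Fractional dynamics are known to have a wide sector of linear stability [14]. Lemma 2.5 is a regret bound against linear deviations. Dimension-free bounds of that general kind, with logarithmic rates, were obtained by a different, multiscale construction in [15, 16].

## 2. Preliminaries

In Lemmas 2.1, 2.2 and 2.5, $E$ may be any real Hilbert space.

**Lemma 2.1** (Minty, Rockafellar; see [17]). *Let $S:E\to E$ be monotone and hemicontinuous. Then $S$ is bounded on a neighbourhood of each point. Moreover, $Sz=0$ if and only if $\langle Sy,z-y\rangle\le0$ for all $y\in E$. In particular, $S^{-1}(0)$ is closed and convex.*

**Lemma 2.2** (see [17, 18]). *Let $V:E\to E$ be Lipschitz and strongly monotone, and let $Z\subset E$ be nonempty, closed and convex. There is exactly one $w\in Z$ with $\langle Vw,z-w\rangle\ge0$ for all $z\in Z$.*

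**Definition 2.3.** The maps $F,K:H\to H$ are *separated by* $(M,A,B)$ if $M,A,B$ are bounded linear operators, $A$ and $B$ are self-adjoint and nonnegative, and the following two conditions hold. First, for all increments $x=u-u'$, $f=Fu-Fu'$, $y=v-v'$, $k=Kv-Kv'$,
$$2\langle f,Mx\rangle+\langle Ax,x\rangle\ge\langle Bf,f\rangle,\qquad 2\langle Mk,y\rangle+\langle By,y\rangle\ge\langle Ak,k\rangle. \tag{2.1}$$
Second, there are $\sigma\ge0$ and $\delta>0$ such that
$$\langle(M+\sigma A)x,x\rangle\ge\delta\|x\|^2,\qquad \langle(M+\sigma B)x,x\rangle\ge\delta\|x\|^2\qquad(x\in H). \tag{2.2}$$
We then put $\tau_0=\sigma+\max\{\|A\|,\|B\|\}/(2\delta)$.

If $A=B=0$, the definition says that $M$ is coercive and that $M^*F$ and $MK$ are monotone. In this case we call $M$ a *multiplier* and take $\sigma=\tau_0=0$. Monotone pairs have the multiplier $I$.

**Lemma 2.4.** *Let $F,K$ be separated by $(M,A,B)$ and let $\tau\ge\tau_0$. On $E=H\times H$ put $U(x,y)=(x+\tau y,\,y-\tau x)$ and $R=UT$. There is a coercive linear operator $N$ on $E$ such that $NR$ is monotone. If $A=B=0$ and $\tau=0$, one may take $N(x,y)=(M^*x,My)$.*

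*Proof.* Put $G(x,y)=(M^*x+Ay,\;My-Bx)$ and $N=GU^*$. Since $U^*U=(1+\tau^2)I$, we have $NR=(1+\tau^2)GT$.

*Step 1: $GT$ is monotone.* With the increments of Definition 2.3, the increment of $T$ is $(f-y,k+x)$. By (2.1),
$$\begin{aligned}\langle G(f-y,k+x),(x,y)\rangle&=\langle f,Mx\rangle+\langle Mk,y\rangle+\langle A(k+x),x\rangle+\langle B(y-f),y\rangle\\&\ge\tfrac12\langle A(k+x),k+x\rangle+\tfrac12\langle B(f-y),f-y\rangle\ge0.\end{aligned}$$

*Step 2: $N$ is coercive.* From $U^*(x,y)=(x-\tau y,\,y+\tau x)$ we obtain
$$\langle N(x,y),(x,y)\rangle=\langle(M+\tau A)x,x\rangle+\langle(M+\tau B)y,y\rangle+\langle Ax,y\rangle-\langle By,x\rangle.$$
Since $\|Ax\|^2\le\|A\|\langle Ax,x\rangle$, and likewise for $B$,
$$|\langle Ax,y\rangle|\le\frac{\|A\|}{2\delta}\langle Ax,x\rangle+\frac\delta2\|y\|^2,\qquad |\langle By,x\rangle|\le\frac{\|B\|}{2\delta}\langle By,y\rangle+\frac\delta2\|x\|^2.$$
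By (2.2) and $\tau\ge\tau_0$, the quadratic form of $N$ is at least $\frac\delta2(\|x\|^2+\|y\|^2)$. ∎

A coercive operator $N$ *has angle* $\varphi\in[0,\pi/2)$ if it is angle-bounded with constant $\tan\varphi$, that is,
$$|\langle Nx,y\rangle-\langle Ny,x\rangle|\le2\tan\varphi\,\langle Nx,x\rangle^{1/2}\langle Ny,y\rangle^{1/2}\quad\text{for all }x,y. \tag{2.3}$$
Every coercive operator has such an angle: take $\tan\varphi=\|N\|/\delta$, where $\delta$ is its coercivity constant.

For $0\le\gamma<1$, define weights $b_j$ through $\beta(z)=\sum_{j\ge1}b_jz^j$, together with numbers $\ell_n$, as follows:
$$\begin{aligned}&\gamma=0:&&\beta(z)=-\log(1-z),&&b_j=1/j,&&\ell_n=1+\log n;\\&\gamma>0:&&\beta(z)=(1-z)^{-\gamma}-1,&&b_j=\frac{\gamma(\gamma+1)\cdots(\gamma+j-1)}{j!},&&\ell_n=n^\gamma.\end{aligned} \tag{2.4}$$
In both cases there is a constant $c$, depending only on $\gamma$, such that
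$$\sum_{k\le n}\ell_k^{-s}\le c\,n\,\ell_n^{-s}\qquad(0\le s\le1). \tag{2.5}$$
For $\gamma>0$ this follows by comparison with an integral, and for $\gamma=0$ by splitting the sum at $\sqrt n$.

The next lemma is the key estimate. The points $y_k$ in it do not depend on $N$, and $\gamma=0$ is permitted for every angle.

**Lemma 2.5.** *Let $N$ be a linear operator on $E$ with $\langle Nx,x\rangle\ge\|x\|^2$, $\|N\|\le\kappa$ and angle $\varphi$. Let $0\le\gamma<1-2\varphi/\pi$. There are constants $c_0,c_1$, depending only on $\kappa,\varphi,\gamma$, with the following property. For all $a,y,g_1,\dots,g_n\in E$, the points $y_k=a-\sum_{j<k}b_{k-j}g_j$ satisfy*
$$\sum_{k\le n}\langle Ng_k,y_k-y\rangle\le c_1\frac n{\ell_n}\|a-y\|^2+c_0\sum_{k\le n}\langle Ng_k,g_k\rangle. \tag{2.6}$$
*If $\gamma>0$, one may take $c_0=1$.*

*Proof.* All integrals are over $[-\pi,\pi]$ with respect to $dt/2\pi$. In the complexification of $E$ put
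$$\hat g(t)=\sum_{k\le n}e^{ikt}g_k,\qquad \zeta(t)=\langle N\hat g(t),\hat g(t)\rangle.$$
Applying (2.3) to the real and imaginary parts of $\hat g$ gives $|\operatorname{Im}\zeta|\le\tan\varphi\operatorname{Re}\zeta$. Also $\operatorname{Re}\zeta\ge\|\hat g\|^2$ and $\int\operatorname{Re}\zeta=\sum_k\langle Ng_k,g_k\rangle$.

The function $\beta$ belongs to the Hardy space $H^1$. Its boundary values therefore have Fourier coefficients $b_j$ for $j\ge1$ and $0$ otherwise. Hence
$$\Sigma:=\sum_{j<k\le n}b_{k-j}\langle Ng_k,g_j\rangle=\int\operatorname{Re}\big(\overline{\beta(e^{it})}\,\zeta\big)\ge\int\big(\operatorname{Re}\beta-\tan\varphi\,|\operatorname{Im}\beta|\big)\operatorname{Re}\zeta. \tag{2.7}$$

We bound the last bracket from below by $W(t)-c_0$, with $W>0$.

- If $\gamma=0$, then $\operatorname{Re}\beta\ge-\log|t|$ and $|\operatorname{Im}\beta|\le\pi/2$. Take $W(t)=1+\log(\pi/|t|)$ and $c_0=1+\log\pi+\frac\pi2\tan\varphi$.
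- If $\gamma>0$, then $|1+\beta|\ge|t|^{-\gamma}$ and $|\arg(1+\beta)|\le\gamma\pi/2$. Take $W(t)=|t|^{-\gamma}\cos(\varphi+\gamma\pi/2)/\cos\varphi$ and $c_0=1$.

Thus
$$\Sigma\ge\int W\|\hat g\|^2-c_0\sum_k\langle Ng_k,g_k\rangle. \tag{2.8}$$

Let $g=\sum_kg_k$, $d_n(t)=\sum_{k=1}^ne^{ikt}$ and $I_n=\int|d_n|^2/W$. Since $g=\int\hat g\,\overline{d_n}$, the Cauchy–Schwarz inequality gives $\|g\|^2\le I_n\int W\|\hat g\|^2$.

We claim that $I_n\le cn/\ell_n$. For $\gamma>0$ this follows by integrating the bound $|d_n(t)|\le\min\{n,\pi/|t|\}$. For $\gamma=0$, the region $|t|\le n^{-1/2}$ contributes at most $2n/\ell_n$, because $W\ge\ell_n/2$ there and $\int|d_n|^2=n$. The remaining region contributes at most $\pi\sqrt n$, because $W\ge1$. This proves the claim.

Finally, the left side of (2.6) equals $\langle Ng,a-y\rangle-\Sigma$. By (2.8) it is at most
$$\kappa\|g\|\|a-y\|-\|g\|^2/I_n+c_0\sum_k\langle Ng_k,g_k\rangle.$$
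The first two terms add up to at most $\kappa^2I_n\|a-y\|^2/4$. ∎

## 3. Main Results

Let $H$ be a real Hilbert space. We consider maps $F,K:H\to H$ such that

(i) $F$ and $K$ are hemicontinuous;

(ii) $F$ and $K$ are separated by some triple $(M,A,B)$;

(iii) the equation $u+KFu=0$ has a solution.

We write $Z=T^{-1}(0)$.

**Theorem 3.1.** *Assume (i)–(iii). Let $\tau\ge\tau_0$ and $0<\nu<1/2$, and put $\lambda_n=(1+\log n)^{-1/2}$ and $\theta_n=(1+\log n)^{-\nu}$. Starting from any $u_1,v_1\in H$, define*
$$\begin{aligned}r_n&=Fu_n-v_n+\tau(Kv_n+u_n)+\theta_n(u_n-u_1),\\ s_n&=Kv_n+u_n-\tau(Fu_n-v_n)+\theta_n(v_n-v_1),\\ \omega_n&=\frac{\lambda_n}{1+(\|r_n\|^2+\|s_n\|^2)^{1/2}},\\ u_{n+1}&=u_1-\sum_{k=1}^n\frac{\omega_kr_k}{n+1-k},\qquad v_{n+1}=v_1-\sum_{k=1}^n\frac{\omega_ks_k}{n+1-k}.\end{aligned} \tag{3.1}$$
*Then the means*
$$\bar u_n=\frac{\sum_{k\le n}\omega_ku_k}{\sum_{k\le n}\omega_k},\qquad \bar v_n=\frac{\sum_{k\le n}\omega_kv_k}{\sum_{k\le n}\omega_k}$$
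*converge strongly to $u^*$ and $Fu^*$ respectively, where $u^*+KFu^*=0$.*

*Proof.* Take $R$ and $N$ from Lemma 2.4, and scale $N$ so that $\langle Nw,w\rangle\ge\|w\|^2$. Put $\kappa=\|N\|$ and $S=NR$. The map $S$ is monotone and hemicontinuous. Since $N$ and $U$ are injective, $S^{-1}(0)=Z$, so $Z$ is nonempty, closed and convex.

Let $w_n=(u_n,v_n)$. By Lemma 2.2 there is $w^*\in Z$ such that $q=N(w^*-w_1)$ satisfies
$$\langle q,z-w^*\rangle\ge0\qquad(z\in Z). \tag{3.2}$$
We show that $\bar w_n=(\bar u_n,\bar v_n)\to w^*$. Write
$$h_k=(r_k,s_k)=Rw_k+\theta_k(w_k-w_1),\qquad e_k=w_k-w^*,$$
$$D_k=\langle Sw_k,e_k\rangle\ge0,\qquad \Omega_n=\sum_{k\le n}\omega_k.$$
Below, $c$ denotes positive constants that do not depend on $n$, $k$, the test point $y$, or the number $\eta$ of Step 4.

Apply Lemma 2.5 with $\gamma=0$, $a=w_1$ and $g_k=\omega_kh_k$. Then $y_k=w_k$ and $\|g_k\|\le\lambda_k=\ell_k^{-1/2}$. Using (2.5), we obtain
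$$\sum_{k\le n}\omega_k\langle Nh_k,w_k-y\rangle\le c\,(1+\|y-w_1\|^2)\,n\lambda_n^2\qquad(y\in E). \tag{3.3}$$
We shall also use $\lambda_n\le\theta_n\le1$ and the following consequence of (2.5):
$$\sum_{k\le n}\omega_k\theta_k\le c\,n\lambda_n\theta_n. \tag{3.4}$$

*Step 1: energy estimates.* We have
$$\langle Nh_k,e_k\rangle\ge D_k+\theta_k\|e_k\|^2+\theta_k\langle q,e_k\rangle.$$
Taking $y=w^*$ in (3.3) therefore gives
$$\sum_{k\le n}\omega_k\big(D_k+\theta_k\|e_k\|^2\big)\le c\,n\lambda_n^2-\sum_{k\le n}\omega_k\theta_k\langle q,e_k\rangle. \tag{3.5}$$
Now use $|\langle q,e_k\rangle|\le\frac12\|q\|^2+\frac12\|e_k\|^2$, inequality (3.4), and $\theta_k\ge\theta_n$ for $k\le n$. This yields
$$\sum_{k\le n}\omega_kD_k\le c\,n\lambda_n\theta_n,\qquad \sum_{k\le n}\omega_k\|e_k\|^2\le c\,n\lambda_n. \tag{3.6}$$

*Step 2: a lower bound for $\Omega_n$.* By Lemma 2.1 there are $\rho,m>0$ such that $\|Sz\|\le m$ whenever $\|z-w^*\|\le\rho$. For such $z$, monotonicity gives
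$$\langle Sw_k,z-w^*\rangle\le D_k-\langle Sz,w_k-z\rangle\le D_k+m(\|e_k\|+\rho).$$
Taking the supremum over $z$, we get $\rho\|Sw_k\|\le D_k+m(\|e_k\|+\rho)$. Since $\|Rw_k\|\le\|Sw_k\|$, it follows that
$$\lambda_k=\omega_k(1+\|h_k\|)\le c\,\omega_k(1+\|e_k\|+D_k).$$
Sum over $k\le n$, and use (3.6) and the Cauchy–Schwarz inequality. With $t_n=\Omega_n/(n\lambda_n)$ the result is
$$1\le c\,(t_n+\sqrt{t_n}+\theta_n).$$
As $\theta_n\to0$ and every $t_n$ is positive,
$$n\lambda_n\le c\,\Omega_n\qquad(n\ge1). \tag{3.7}$$
By convexity,
$$\|\bar w_n-w^*\|^2\le\frac1{\Omega_n}\sum_{k\le n}\omega_k\|e_k\|^2. \tag{3.8}$$
Thus $\{\bar w_n\}$ is bounded, by (3.6) and (3.7).

*Step 3: weak cluster points.* For every $y\in E$,
$$\begin{aligned}\langle Nh_k,w_k-y\rangle&\ge\langle Sy,w_k-y\rangle+\theta_k\big(\|w_k-y\|^2-\kappa\|y-w_1\|\|w_k-y\|\big)\\&\ge\langle Sy,w_k-y\rangle-\tfrac14\kappa^2\theta_k\|y-w_1\|^2.\end{aligned}$$
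Combining this with (3.3), (3.4) and (3.7), we obtain
$$\langle Sy,\bar w_n-y\rangle\le c\,(1+\|y-w_1\|^2)\,\theta_n. \tag{3.9}$$
By Lemma 2.1, every weak cluster point of $\{\bar w_n\}$ lies in $Z$. Boundedness and (3.2) now give
$$\liminf_{n\to\infty}\langle q,\bar w_n-w^*\rangle\ge0. \tag{3.10}$$

*Step 4: strong convergence.* Fix $\eta>0$ and put
$$\xi_k=\sum_{j\le k}\omega_j(\langle q,e_j\rangle+\eta)=\Omega_k\big(\langle q,\bar w_k-w^*\rangle+\eta\big).$$
By (3.10), $\xi_k\ge0$ for all large $k$. Hence $\xi_k\ge-c_\eta$ for all $k$, with some $c_\eta\ge0$. Summation by parts gives
$$\sum_{k\le n}\omega_k\theta_k(\langle q,e_k\rangle+\eta)=\theta_n\xi_n+\sum_{k<n}(\theta_k-\theta_{k+1})\xi_k\ge-c_\eta.$$
Inserting this in (3.5) and using (3.4), we find
$$\theta_n\sum_{k\le n}\omega_k\|e_k\|^2\le c\,n\lambda_n^2+c\,\eta\,n\lambda_n\theta_n+c_\eta.$$
By (3.7) and (3.8),
$$\|\bar w_n-w^*\|^2\le c\Big(\frac{\lambda_n}{\theta_n}+\eta+\frac{c_\eta}{n\lambda_n\theta_n}\Big).$$
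Here $\lambda_n/\theta_n\to0$ and $n\lambda_n\theta_n\to\infty$. Since $\eta$ is arbitrary, $\bar w_n\to w^*$. ∎

**Corollary 3.2.** *Assume (i) and (iii), and suppose that $M^*F$ and $MK$ are monotone for some coercive linear operator $M$. Then the means $\bar u_n$ generated by (3.1) with $\tau=0$ and $\nu=1/4$ converge strongly to a solution, from every starting point.*

No quantity connected with $M$, and no bound on $F$ or $K$, enters this iteration.

If the maps are Lipschitz and bounds on the multiplier are available, we can determine the cost of not knowing it. By a *span method* we mean one whose evaluation points and output satisfy
$$w_{n+1}\in w_1+\operatorname{span}\{Tw_1,\dots,Tw_n\}.$$
Examples are (1.3), and (3.1) with $\tau=0$.

**Theorem 3.3.** *Let $0<\varphi<\pi/2$ and $\gamma_*=1-2\varphi/\pi$.*

*(a) Let $F,K$ be $L$-Lipschitz and satisfy (iii). Suppose they have a multiplier $M$ of angle $\varphi$ with $\langle Mx,x\rangle\ge\|x\|^2$ and $\|M\|\le\kappa$. Let $0<\gamma<\gamma_*$ and $0<\varepsilon\le1/2$. A span method using only $L,\kappa,\varphi,\gamma,\varepsilon$ finds $(u,v)$ with*
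$$\|u+KFu\|\le2\kappa(1+L)^2\,\varepsilon\operatorname{dist}(w_1,Z)$$
*in at most $c\,\varepsilon^{-1/\gamma}\log(1/\varepsilon)$ evaluations of $T$, where $c=c(\kappa,\varphi,\gamma)$.*

*(b) For each $\gamma'>\gamma_*$ there are bounded linear maps $F,K$ on a separable Hilbert space, having a multiplier of angle $\varphi$, a starting point, and $c>0$, such that every span method satisfies*
$$\|u_{n+1}+KFu_{n+1}\|\ge c\,n^{-\gamma'}\qquad(n\ge1).$$

*Proof.* (a) Put $\Lambda=1+L$, $\theta=\varepsilon\Lambda$, $\lambda=1/(12\kappa\Lambda)$ and $h(w)=Tw+\theta(w-w_1)$. The map $T$ is $\Lambda$-Lipschitz and $h$ is $2\Lambda$-Lipschitz. The operator $N(x,y)=(M^*x,My)$ satisfies the hypotheses of Lemma 2.5, and $Nh$ is $\theta$-strongly monotone. By Lemma 2.2, $h$ has a unique zero $p$.

For $z\in Z$, monotonicity of $NT$ gives $\langle N(p-w_1),p-z\rangle\le0$. Consequently
$$\|p-w_1\|\le\kappa\operatorname{dist}(w_1,Z).$$

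We combine the weights (2.4) for $\gamma$ with Korpelevich's extra step [19]. A *cycle* from a point $a$ consists of
$$y_k=a-\sum_{j<k}b_{k-j}g_j,\qquad x_k=y_k-2\lambda h(y_k),\qquad g_k=\lambda h(x_k)\qquad(1\le k\le n),$$
and it returns the arithmetic mean $\bar x$ of the $x_k$.

The Lipschitz bound gives $\|g_k-\lambda h(y_k)\|\le\|\lambda h(y_k)\|/(3\kappa)$. As $\kappa\ge1$, this implies $\|g_k-\lambda h(y_k)\|\le\|g_k\|/(2\kappa)$. Therefore
$$\langle Ng_k,y_k-x_k\rangle\ge2\langle Ng_k,g_k\rangle-\|g_k\|^2\ge\langle Ng_k,g_k\rangle.$$
Lemma 2.5, with $c_0=1$, now gives
$$\lambda\theta\sum_{k\le n}\|x_k-p\|^2\le\sum_{k\le n}\langle Ng_k,x_k-p\rangle\le c_1n^{1-\gamma}\|a-p\|^2.$$
For $n=\lceil(48\kappa c_1/\varepsilon)^{1/\gamma}\rceil$ we get $\|\bar x-p\|\le\frac12\|a-p\|$.

Run $\lceil\log_2(1/\varepsilon)\rceil$ successive cycles from $w_1$. The final point $w=(u,v)$ satisfies $\|w-p\|\le\varepsilon\|w_1-p\|$, and hence $\|Tw\|\le2\varepsilon\Lambda\|w_1-p\|$. It remains to note that
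$$\|u+KFu\|\le\|u+Kv\|+L\|Fu-v\|\le\Lambda\|Tw\|.$$

(b) The argument is an $L^2$ form of Szegő's estimate for polynomials at a corner [20]. Choose $\gamma\in(\gamma_*,1)$ and $s\in(0,1/2)$ with $\gamma+\frac12-s\le\gamma'$. For $|z|>1$ put
$$\psi(z)=-z(1-1/z)^\gamma,\qquad \chi(z)=(1-1/z)^{-s}.$$
Let $H$ be complex $L^2$ of the unit circle, regarded as a real Hilbert space. We identify bounded functions with multiplication operators. For $0<t<2\pi$,
$$\psi(e^{it})=(2\sin(t/2))^\gamma e^{i(1-\gamma/2)(t-\pi)},\qquad |\psi|\le2.$$

The operator $M=e^{i\varphi(t-\pi)/\pi}$ is coercive and has angle $\varphi$. Since $0<1-\gamma/2-\varphi/\pi<1/2$, there is $d\in(0,1/10]$ with $\operatorname{Re}(\psi\overline M)\ge d|\psi|$. Define
$$\zeta=dM(i-|\psi|),\qquad F=\psi+\zeta,\qquad K=\psi-1/\zeta.$$
Then $d\le|\zeta|\le1/4$, and
$$\operatorname{Re}(F\overline M)\ge0,\qquad \operatorname{Re}(MK)\ge-|\psi|+\frac{|\psi|}{d(1+|\psi|^2)}\ge0.$$
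So $M$ is a multiplier for $F,K$. Moreover,
$$T(x,\zeta x)=(\psi x,\zeta\psi x),\qquad |1+KF|=|\psi|\,|\psi+\zeta-1/\zeta|\ge|\psi|.$$

Start from $w_1=(\chi,\zeta\chi)$. By induction, a span method has $u_{n+1}=P(\psi)\chi$ for a polynomial $P$ of degree at most $n$ with $P(0)=1$. Thus $\|u_{n+1}+KFu_{n+1}\|\ge\|\Phi\|$, where $\Phi=\psi P(\psi)\chi$.

The function $z^{-n-1}\Phi(z)$ lies in $H^2$ of the exterior of the disc. Hence the $L^2$ mean of $\Phi$ on the circle $\Gamma=\{|z|=1+1/n\}$ is at most $4\|\Phi\|$. Also,
$$\frac{\psi'}{\psi}=\frac{1-\gamma}z+\frac\gamma{z-1},$$
and $(P(\psi)-1)\psi'/\psi$ is the derivative of a polynomial in $\psi$. It follows that
$$1=\frac1{2\pi i}\oint_\Gamma P(\psi)\frac{\psi'}\psi\,dz\le c\oint_\Gamma|\Phi(z)|\,|z-1|^{-1-\gamma+s}\,|dz|\le c\,\|\Phi\|\,n^{\gamma+1/2-s}.$$
The last step uses the Cauchy–Schwarz inequality and $2(1+\gamma-s)>1$. The constants do not depend on $P$ or $n$, so (b) follows. ∎

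The next result shows that (1.3) had to be changed, and that coercivity cannot simply be omitted.

**Proposition 3.4.** *(a) Let $\lambda_n,\theta_n\in(0,1)$ satisfy $\theta_n\to0$ and $\sum\lambda_n=\infty$. There are linear maps $F,K$ on $\mathbb R^2$ satisfying the hypotheses of Corollary 3.2, and a starting point, for which (1.3) gives $\|u_n\|\to\infty$.*

*(b) Corollary 3.2 fails if $M$ is only assumed monotone and invertible. It then fails for every method that forms linear combinations of $u_1$, $v_1$ and previously computed values of $F$ and $K$.*

*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$. For $\operatorname{Re}\mu<0$ let $F=\mu+1/\mu$, $K=0$ and $w_1=(\mu,1)$. Then $Tw_1=\mu w_1$, and (1.3) gives
$$w_{n+1}=\Pi_n\Big(1+\sum_{k\le n}\frac{\lambda_k\theta_k}{\Pi_k}\Big)w_1,\qquad \Pi_n=\prod_{k\le n}(1-\lambda_k\theta_k-\lambda_k\mu).$$
No factor vanishes. On each compact subset of the left half-plane there is $\eta>0$ such that the $k$th factor has modulus at least $1+\eta\lambda_k$ for all large $k$. Hence $|\Pi_n|\to\infty$ uniformly there, and for large $k$,
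$$\eta\lambda_k/|\Pi_k|\le1/|\Pi_{k-1}|-1/|\Pi_k|.$$
The bracket therefore converges to a holomorphic function of $\mu$, which is positive on the negative real axis.

Choose a nonreal $\mu$ with $|\mu|\ne1$ that is not a zero of this function. Then $|u_n|\to\infty$. Since $F$ is nonreal, one of the numbers $\pm iF$ has positive real part, and it is a multiplier.

(b) Take $K=I$, $F(x,y)=(y-x-1,-y)$ and $M(x,y)=(y,-x)$. The operator $M=MK$ is skew and invertible. For an increment $(x,y)$ of the argument, the increment $f$ of $F$ satisfies $\langle f,M(x,y)\rangle=y^2\ge0$. The solutions of (1.1) form the line $y=1$. The subspace $y=0$ is invariant under $F$ and $K$, so a method of the stated kind started there never leaves it. ∎

For comparison we recall the main result of [3].

**Theorem CD.** *Let $F,K:H\to H$ be bounded and monotone, with $I+tF$ and $I+tK$ surjective for all $t>0$, and assume (iii). Let $\lambda_n,\theta_n\in(0,1)$ satisfy $\theta_n\to0$, $\sum\lambda_n\theta_n=\infty$, $\lambda_n=o(\theta_n)$ and $\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$. Under a smallness condition $\lambda_n\le d_0\theta_n$, where $d_0$ depends on the data, the sequence $\{u_n\}$ of (1.3) converges strongly to a solution.*

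**Remark 3.5.** The maps in Theorem CD are maximal monotone, single-valued and everywhere defined, and hence hemicontinuous. Corollary 3.2 with $M=I$ therefore covers all of them, without boundedness and without $d_0$.

**Remark 3.6.** Theorem 3.1 also covers the following solvable hemicontinuous pairs, for which $T$ need not be monotone.

1. Systems of integral equations in $L^2(\Omega;\mathbb R^d)$ for which there is a bounded, uniformly coercive matrix field $m$ such that $m(x)^{\mathsf T}f(x,\cdot)$ is monotone and the kernel $m(x)k(x,y)$ defines a monotone operator. The field need not be symmetric or known.
2. Pairs with $K\ne0$ linear, self-adjoint and nonnegative, and $F+\|K\|^{-1}I$ monotone. This includes resonance at the first characteristic value. Take $(M,A,B)=(I,2\|K\|^{-1}I,0)$.
3. Pairs for which $F$ is nonexpansive from one equivalent Hilbert norm to a second, and $K$ is nonexpansive from the second to the first. Take $M=0$ and let $A,B$ represent the two norms.

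If the triple is known, Lemma 2.4 already reduces the problem to a monotone one. The point of Theorem 3.1 is that an upper bound for the single number $\tau_0$ suffices.

**Remark 3.7.** The proof of Theorem 3.1 uses (ii) only through a coercive $N$ for which $NR$ is monotone. Suppose that $H$ is finite-dimensional, $\tau=0$, and $T$ is affine with invertible linear part $T_0$. Then such an $N$ exists exactly when $T_0$ has no negative eigenvalue.

Necessity follows by testing with an eigenvector. For sufficiency, let $V$ be the real principal square root of $T_0$. Its spectrum lies in the open right half-plane, so Lyapunov's theorem gives a positive definite symmetric $P$ with $PV$ coercive. Then $N=PV^{-1}$ is coercive and $NT_0=PV$. By contrast, monotonicity of $T$ confines the spectrum of $T_0$ to the closed right half-plane.

**Remark 3.8.** Like (1.3), iteration (3.1) evaluates $F$ and $K$ once per step. It also stores the earlier corrections, and we prove convergence of the means, not of $u_n$ itself. The estimate (3.9) is only logarithmic for the weights $1/j$. If an angle $\varphi$ of $N$ is known, one may instead use the weights (2.4) with $0<\gamma<1-2\varphi/\pi$, together with $\lambda_n=n^{-\gamma/2}$ and $\theta_n=n^{-\gamma\nu}$. The proof is unchanged, and (3.9) then has order $n^{-\gamma\nu}$. We claim optimality only for the exponent in Theorem 3.3, and only among span methods.

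## References

[1] H. Brézis and F. E. Browder, "Nonlinear integral equations and systems of Hammerstein type," *Advances in Mathematics*, vol. 18, pp. 115–147, 1975.

[2] C. E. Chidume and H. Zegeye, "Iterative approximation of solutions of nonlinear equations of Hammerstein type," *Abstract and Applied Analysis*, no. 6, pp. 353–365, 2003.

[3] C. E. Chidume and N. Djitte, "Approximation of solutions of nonlinear integral equations of Hammerstein type," *ISRN Mathematical Analysis*, 2012.

[4] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

[5] O. Nevanlinna, "Global iteration schemes for monotone operators," *Nonlinear Analysis*, vol. 3, pp. 505–514, 1979.

[6] C. E. Chidume and K. O. Idu, "Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems," *Fixed Point Theory and Applications*, 2016.

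[7] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," arXiv:2002.08872, 2020.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[9] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, pp. 819–830, 1997.

[10] B. Evens, P. Pas, P. Latafat, and P. Patrinos, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv preprint, 2023.

[11] B. K. Le, Z. Mazgouri, and M. Théra, "Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem," arXiv:2609.27974, 2026.

[12] R. E. Bruck, "On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 61, pp. 159–164, 1977.

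[13] C. Lubich, "Discretized fractional calculus," *SIAM Journal on Mathematical Analysis*, vol. 17, pp. 704–719, 1986.

[14] D. Matignon, "Stability results for fractional differential equations with applications to control processing," in *Computational Engineering in Systems Applications*, vol. 2, pp. 963–968, 1996.

[15] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: an efficient reduction for large action spaces," in *Proceedings of STOC*, 2024.

[16] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," in *Proceedings of STOC*, 2024.

[17] E. Zeidler, *Nonlinear Functional Analysis and Its Applications II/B: Nonlinear Monotone Operators*, Springer, New York, 1990.

[18] J.-L. Lions and G. Stampacchia, "Variational inequalities," *Communications on Pure and Applied Mathematics*, vol. 20, pp. 493–519, 1967.

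[19] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Matecon*, vol. 12, pp. 747–756, 1976.

[20] G. Szegő, "Über einen Satz von A. Markoff," *Mathematische Zeitschrift*, vol. 23, pp. 45–61, 1925.
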